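\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Differential Privacy Raises the Largest Quantum Speedup for Statistical Tasks from Quadratic to Cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum algorithm that reads independent records in superposition saves at most quadratically many queries over a classical one. We show that this limit fails when both algorithms must be differentially private, and we determine the limit that replaces it. First, for every $\eta>0$ we construct statistical tasks that a purely private quantum algorithm solves with $q$ queries, while every private classical algorithm needs $q^{3-\eta}$ queries. The bound is unconditional. It holds even if the classical algorithm has polynomially more records and only needs approximate privacy with negligible $\delta$. Without privacy, one classical query solves these tasks. Second, we prove that every purely private quantum algorithm with $q$ queries to $N$ records has a purely private classical simulation with $O(q^3\log N)$ queries to $O(N)$ records, and we extend this to approximate privacy. The largest exponent of a quantum query speedup for private statistical tasks is therefore exactly three.
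\end{abstract}

\section{Introduction}

Many quantum learning algorithms for classical data share one setting. The input is a table of records drawn independently from a population, and the algorithm reads the table in superposition. When the records describe people, the output should also satisfy differential privacy (DP) \cite{DMNS}.

Du, Hsieh, Liu, You and Tao \cite{Du} studied this combination for sparse regression and drew a general thesis from it. Privacy costs a classical learner extra work, but a quantum learner may obtain it cheaply from the randomness of measurement. They hoped that this would yield speedups beyond the quadratic ones, which are thought too small for early fault-tolerant machines \cite{Babbush}.

The obstacle to such a speedup is symmetry. The order of the records carries no information, and for problems with this symmetry a $q$-query quantum algorithm can be simulated with $O(q^2)$ classical queries \cite{HLYZ,TWZ}. However, the simulation only matches the output distribution up to a small additive error. Privacy constrains ratios of probabilities, including very small ones, so the simulation of a private algorithm need not be private. This leaves two questions.
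\begin{enumerate}
\item Can a private quantum algorithm beat every private classical algorithm by more than a quadratic factor?
\item Is there any polynomial limit on its advantage?
\end{enumerate}

\begin{table}[h]
\centering
\caption{Classical queries needed to match $q$ quantum queries to $N$ independent records.}
\begin{tabular}{|l|l|l|}
\hline
 & Without privacy (known) & With privacy (this work)\\ \hline
Sufficient for every task & $O(q^2)$ & $O(q^3\log N)$\\ \hline
Necessary for some task & $\Omega(q^2)$ & $q^{3-\eta}$ for every $\eta>0$\\ \hline
\end{tabular}
\end{table}

\textbf{Contributions.} We answer both questions affirmatively, with matching exponents.

\textit{\underline{Input model}.} As in \cite{Du}, the only difference between classical and quantum access is that quantum queries may be coherent. We count queries to whole records.

\begin{definition}[Input model and tasks]\label{def:model}
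Let $\mathcal X$ be a finite set of records, written as bit strings of equal length, and let $\mathcal O$ be a finite set of outputs. A classical query to $D\in\mathcal X^N$ returns one record $D_i$. A quantum query applies $|i\rangle|y\rangle\mapsto|i\rangle|y\oplus D_i\rangle$. Query counts are worst case, and computation is free.

A \emph{statistical task} is a family of distributions $\mu$ on $\mathcal X$, each with a set of correct outputs. An algorithm has success probability $p$ if, for every $\mu$ in the family, it is correct with probability at least $p$ on $D\sim\mu^N$. Privacy is required on all datasets.
\end{definition}

Our main result is a separation.

\begin{theorem}[Informal, see Theorem \ref{thm:sep}]
For all $\eta>0$ and $C\ge1$ there are tasks, with $q\to\infty$ and $N=\mathrm{poly}(q)$, that a purely private quantum algorithm solves with $q$ queries to $N$ records. Every classical algorithm for them that has at most $N^C$ records and is private with negligible $\delta$ needs $q^{3-\eta}$ queries.
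\end{theorem}

The exponent cannot be improved.

\begin{theorem}[Informal, see Theorem \ref{thm:sim}]
Every purely private quantum algorithm with $q$ queries to $N$ records has a purely private classical simulation with $O(q^3\log N)$ queries to $O(N)$ records. The same holds for privacy with negligible $\delta$, using $O(N^{1+\eta})$ records for any fixed $\eta>0$.
\end{theorem}

These theorems have three consequences.
\begin{itemize}
\item Privacy alone can create a quantum advantage. Without privacy, our tasks need a single classical query.
\item The advantage can exceed anything that is possible for non-private tasks. In this sense the thesis of \cite{Du} is correct.
\item With polynomially many records, privacy cannot give a quartic or exponential saving in the number of records read.
\end{itemize}

There are two main technical results. The first is a use of interference for privacy rather than for accuracy. With a few queries, a quantum algorithm can toss a coin whose probability of heads is the square of an average over the dataset. We use averages far too small for a classical algorithm to resolve. Such a coin almost never lands heads, so it has no effect on the success probability. But whatever is released because of one record must occasionally be released without that record. We build a task in which some rare releases are obligatory, others are forbidden, and only the coin tells them apart.

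The second is a stability property of all private quantum algorithms. Run such an algorithm on data resampled from about $q^3$ records. We show that for most outputs, deleting any $u$ of these records lowers the probability of the output by a factor of at most $L^u$. The value of $L$ is small enough for subsampling to restore privacy.

\section{Related work}

\textit{\underline{Symmetry and quantum speedups}.} Aaronson and Ambainis \cite{AA} proved that fully symmetric problems admit only polynomial speedups. Chailloux \cite{Chailloux} obtained a cubic bound for permutation-invariant functions from Zhandry's small-range method \cite{Zhandry12}. Huang, Li, Ye and Zheng \cite{HLYZ} recently improved it to the optimal quadratic bound. Tang, Wright and Zhandry \cite{TWZ} proved a quadratic bound for state preparation oracles. These simulations come with no privacy guarantee. Our separation shows that no quadratic simulation can have one.

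\textit{\underline{Quantum private learning}.} Du et al. \cite{Du} announced a private Lasso estimator whose runtime is independent of the dimension $d$. Their formal risk bound contains the Lipschitz constant of the loss as an additive term, and accurate Lasso needs $\Omega(\sqrt d)$ quantum queries to matrix entries \cite{CdW}. So their estimator does not answer the first question. Other work relates privacy to gentle measurement \cite{AR}, studies the privacy of quantum encodings and of amplitude estimation \cite{ADK,MAB}, or finds a quantum advantage in two-party privacy \cite{AK}. We know of no earlier super-quadratic separation for private statistical tasks in the model of Definition \ref{def:model}, and of no earlier general private simulation.

\textit{\underline{Classical tools}.} Blocki, Fichtenberger, Grigorescu and Mukherjee \cite{BFGM} showed that privacy can increase classical query complexity. They also use secret sharing to control what a query reveals. Our records carry a zero-knowledge proof in the style of \cite{IKOS}, built from the verifiable secret sharing of \cite{BGW}. Our simulation combines small-range resampling, amplification by subsampling \cite{KLNRS}, and Lipschitz extensions over subsets of the data, as used for real-valued statistics in \cite{CZ,LRSS}.

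\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $|w|=\sum_iw_i$ for a nonnegative vector of weights $w$. The all-ones vector is $\one$. Given an algorithm on $N$ records, $P_\mu\in\mathbb R^{\mathcal O}$ denotes its output distribution on $D\sim\mu^N$. Inequalities and absolute values for vectors indexed by $\mathcal O$ are entrywise.

\subsection{Quantum computation}

We use three standard facts.
\begin{itemize}
\item The output probabilities of a $q$-query algorithm are polynomials of degree at most $2q$ in the indicators of the events $D_i=x$ \cite{Beals}. Hence $P_\mu$ is a polynomial of degree at most $2q$ in $\mu$.
\item Whether $n$ values are distinct can be decided with any constant error using $O(n^{2/3})$ queries \cite{Ambainis}.
\item The reflection $I-2|\varphi\rangle\langle\varphi|$ can be implemented with diamond-norm error $\gamma$ from $O(1/\gamma)$ copies of an unknown state $|\varphi\rangle$ \cite{LMR,KLLOY}.
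\end{itemize}

\subsection{Differential privacy}

\begin{definition}[Differential privacy]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$
for every set $E$ of outputs and all \emph{neighbors} $D,D'$, that is, datasets that differ in one record. The case $\delta=0$ is called pure DP.
\end{definition}

We fix $\epsilon=1$. Iterating the definition gives \emph{group privacy}: if two random datasets can be coupled so that they differ in at most $j$ records, then their output distributions satisfy
\begin{equation}\label{eq:group}
P\le e^j(P'+\Delta)\quad\text{for some }\Delta\ge0\text{ with }\|\Delta\|_1\le\delta .
\end{equation}

\section{Classical simulation of quantum algorithms}

We first record the quadratic non-private bound in our model. We then prove the cubic private bound.

\subsection{The non-private setting}

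The next statement is a variant of the results in \cite{HLYZ,TWZ}, and we claim no novelty for it. The proof combines the method of \cite{TWZ} with the compressed oracle of \cite{Zhandry19}.

\begin{prop}\label{prop:quad}
For every $q$-query quantum algorithm, there is a classical algorithm that takes $O(q^2)$ samples from an unknown $\mu$ and whose output is within total variation distance $0.01$ of $P_\mu$.
\end{prop}

\begin{proof}
Let $|\psi\rangle=\sum_xe^{\mathrm i\phi_x}\sqrt{\mu(x)}|x\rangle$, with independent uniform phases $\phi_x$. Store the dataset in $N$ cells in the state $|\psi\rangle^{\otimes N}$, and answer each query by adding the addressed cell to the answer register. The output distribution is $P_\mu$.

Add a basis state $|\emptyset\rangle$ and put $|\varphi\rangle=(|\emptyset\rangle-|\psi\rangle)/\sqrt2$. The reflection $I-2|\varphi\rangle\langle\varphi|$ exchanges $|\emptyset\rangle$ and $|\psi\rangle$. We may therefore start from $|\emptyset\rangle^{\otimes N}$ and reflect the addressed cell before and after each query. These $2q$ reflections can be implemented with total error $0.01$ from $r=O(q^2)$ copies of $|\varphi\rangle$.

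Averaged over the phases, the $r$ copies form the following mixed state. Draw $r$ symbols, each equal to $\emptyset$ with probability $1/2$ and sampled from $\mu$ otherwise, and take the uniform superposition of their orderings. A classical algorithm can draw the symbols and compute everything else.
\end{proof}

\subsection{The private setting}

\begin{theorem}[Private simulation]\label{thm:sim}
Let $\mathcal A$ be a $(1,\delta)$-DP quantum algorithm with $q\ge1$ queries to $N\ge2$ records. Let $\ell\in\{1,2,\dots,\infty\}$ satisfy $\delta\le N^{-2\ell}$, and let $\Lambda$ be an integer with $2\le\Lambda\le N^2$. There is a $(1,\Lambda^{-\ell})$-DP classical algorithm with $O(q^3\log N)$ queries to $N'=600\Lambda N$ records such that, for every $\mu$, its output on $D\sim\mu^{N'}$ is within total variation distance $0.01$ of $P_\mu$.
\end{theorem}

For pure DP take $\ell=\infty$ and $\Lambda=2$. For negligible $\delta$ take the largest allowed $\ell$ and $\Lambda=\lceil N^\eta\rceil$.

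Let $C_0$ be a large absolute constant, and put
\[
n=2q,\qquad r=\lceil C_0q^3\ln N\rceil,\qquad L=300N/r .
\]
If $N<2r$, a classical algorithm can read $N$ records and simulate $\mathcal A$ exactly. We therefore assume $N\ge2r$. Given records $(x_i)_{i\in T}$, let $P_T$ denote $P_\mu$ for their empirical distribution $\mu$. For $T=\emptyset$, use any fixed $\mu$.

\begin{lemma}[Stability]\label{lem:stable}
Let $t=|T|\in[r/2,2r]$.
\begin{enumerate}
\item[(a)] If the $x_i$ are independent samples from $\mu$, then $\|\E P_T-P_\mu\|_1\le0.001$.
\item[(b)] For arbitrary $x_i$, with probability at least $0.999$ over $o\sim P_T$,
\[
P_T(o)\le L^{|U|}P_{T\setminus U}(o)\qquad\text{for all }U\subseteq T\text{ with }|U|\le\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Write $P_\mu=\bar P(\mu,\dots,\mu)$ with $\bar P$ symmetric and $n$-linear. For $w\in\mathbb R^T$, let $\nu_w$ be the measure that gives mass $w_i/t$ to $x_i$, and put $p(w)=\bar P(\nu_w,\dots,\nu_w)$. For $w\ge0$ we have $\|p(w)\|_1=(|w|/t)^n$.

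Let $Q(z)$ be the polynomial obtained from $p$ by replacing each power $w_i^j$, $j\ge1$, with $z_i^{j-1}$. Then $Q(\one)=P_T$, and $Q(0)$ is the sum of the multilinear coefficients of $p$.

\textit{Step 1: $Q$ varies slowly.} For real $z\in[1,Z]^T$, let the $w_i$ be independent, equal to $z_i$ with probability $1/z_i$ and to $0$ otherwise. Then $Q(z)=\E p(w)$. In the expansion of $\E|w|^n$ over sequences of $n$ indices, a new index contributes a factor $1$ and a repeated index contributes at most $Z$. Hence
\begin{equation}\label{eq:real}
\|Q(z)\|_1\le(1+nZ/t)^n .
\end{equation}

Put $R=t/(8n^3)\ge C_0\ln N/128$, and let $z$ be complex with $\|z-\one\|_\infty\le R$. Write $z_i=1+(\alpha_i+\mathrm i\beta_i)^2$ with $\alpha_i,\beta_i$ real. Let $G(\zeta)$ be the value of $Q$ at the point with coordinates $1+(\alpha_i+\beta_i\zeta)^2$. For real $\zeta$ these coordinates lie in $[1,2R(1+\zeta^2)]$. With $b=1/(2n)$, Eqn.~(\ref{eq:real}) gives
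\[
\|G(\zeta)\|_1\le(1+b^2+b^2\zeta^2)^n=\big|\sqrt{1+b^2}-\mathrm ib\zeta\big|^{2n}.
\]
The function $G(\zeta)/(\sqrt{1+b^2}-\mathrm ib\zeta)^{2n}$ is analytic on the closed upper half-plane. It vanishes at infinity because $\deg G<2n$. By the maximum principle,
\[
\|Q(z)\|_1=\|G(\mathrm i)\|_1\le(\sqrt{1+b^2}+b)^{2n}\le e^{2nb}=e .
\]
The Schwarz lemma, applied on complex lines through $\one$, now gives
\begin{equation}\label{eq:schwarz}
\|Q(z)-Q(\one)\|_1\le4\|z-\one\|_\infty/R\qquad\text{whenever }\|z-\one\|_\infty\le R .
\end{equation}
For independent samples, $\E Q(0)=t^{-n}t(t-1)\cdots(t-n+1)P_\mu$. Hence $\|\E P_T-P_\mu\|_1\le4/R+n^2/t$, which proves (a).

\textit{Step 2: one error term for all $U$.} Let $\rho=12\ln N$. Let $\omega_\tau$ be the Poisson measure on the circle of radius $\rho$ for the interior point $\tau$. It satisfies $\int f\,d\omega_\tau=f(\tau)$ for polynomials $f$. For $|\tau|\le2$, the usual bounds on the Poisson kernel give
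\[
\omega_\tau\le\frac{\rho+2}{\rho-2}\cdot\frac{\rho+1}{\rho-1}\,\omega_1\le e^{8/\rho}\omega_1 .
\]
Define $\mathcal E=\int|Q(z)-Q(\one)|\,d\omega_1^{\otimes T}(z)\in\mathbb R^{\mathcal O}$. By Eqn.~(\ref{eq:schwarz}), $\|\mathcal E\|_1=O(1/C_0)$.

Fix $U\subseteq T$ with $u=|U|\ge1$. Let $h(\tau)=\sum_jh_j\tau^j$ be the value of $Q$ at the point that equals $\tau$ on $U$ and $1$ elsewhere. This value is the integral of $Q$ against $\omega_\tau^{\otimes U}\otimes\omega_1^{\otimes T\setminus U}$. So $|h(\tau)-h(1)|\le e^{8u/\rho}\mathcal E$ for $|\tau|\le2$. Cauchy's estimate gives $|h_j|\le2^{-j}e^{8u/\rho}\mathcal E$ for $j\ge1$. Take $J=\lfloor u/\ln N\rfloor$. Since $8/12<\ln2$, we obtain
\begin{equation}\label{eq:head}
P_T=h(1)\le\sum_{j\le J}h_j+2\mathcal E .
\end{equation}

\textit{Step 3: using privacy.} We claim that
\begin{equation}\label{eq:main}
P_T\le(L/2)^u(P_{T\setminus U}+\Delta_U)+2\mathcal E\quad\text{for some }\Delta_U\ge0\text{ with }\|\Delta_U\|_1\le\delta .
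\end{equation}

Suppose first that $u\le t/2$. Set $w_i=1$ for $i\notin U$, and regard $p$ as a polynomial in the remaining variables. The sum in Eqn.~(\ref{eq:head}) consists of some of its coefficients, all of degree at most $u+J\le N$. With $t'=t-u$ and $y=\sum_{i\in U}w_i/t'$, we have
\[
p=(t'/t)^n(1+y)^{n-N}\sum_{j=0}^N\binom Nj(t')^{-j}\sum_{i_1,\dots,i_j\in U}w_{i_1}\cdots w_{i_j}P^{i_1\dots i_j}.
\]
Here $P^{i_1\dots i_j}$ is the output distribution when $j$ random positions hold $x_{i_1},\dots,x_{i_j}$ and the other positions are sampled from $(x_i)_{i\in T\setminus U}$. Eqn.~(\ref{eq:group}) compares it with $P_{T\setminus U}$ at the cost of a factor $e^j$.

For $j\le N$, the coefficient of $y^j$ in $(1+y)^{n-N}$ has absolute value at most $(2N)^j/j!$. Expand $p$ at $0$, take absolute values, and use $2+e\le5$. The total factor in front of $P_{T\setminus U}$ is at most
\[
\sum_{j\le u+J}\frac{(5Nu/t')^j}{j!}\le\Big(\frac{10N}t\Big)^{u+J}e^u\le\Big(\frac{10e^2N}t\Big)^u\le(L/2)^u ,
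\]
where we used $(10N/t)^J\le N^J\le e^u$. The error vectors from Eqn.~(\ref{eq:group}) carry the same weights. This proves Eqn.~(\ref{eq:main}) for $u\le t/2$.

If $u>t/2$, mix the distributions that define $P_{T\setminus U}$ and $P_T$ with weights $1-y$ and $y$. The output distribution is a polynomial in $y$ of degree at most $n$. Expanding over the positions as above shows that its coefficient of $y^j$ is at most $\binom Nj(1+e)^j(P_{T\setminus U}+\Delta_j)$, with $\|\Delta_j\|_1\le\delta$. At $y=1$ the total factor is at most $e(4N)^n\le300^{r/4}\le(L/2)^u$. So Eqn.~(\ref{eq:main}) holds in this case too.

\textit{Step 4: conclusion.} Let $\mathcal E'=2\mathcal E+\sum_{1\le|U|\le\ell}(L/2)^{|U|}\Delta_U$. The sum vanishes if $\delta=0$. Otherwise its norm is at most $e(300N)^\ell\delta\le e(300/N)^\ell$. As $N\ge C_0$, we get $\|\mathcal E'\|_1=O(1/C_0)$. By Eqn.~(\ref{eq:main}), every $o$ with $\mathcal E'(o)\le P_T(o)/2$ satisfies the inequalities in (b). The other outputs have total probability at most $2\|\mathcal E'\|_1\le0.001$.
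\end{proof}

The simulation lowers $P_T$ until the inequalities in (b) hold. For $|T|\le2r$, define
\[
f_T(o)=\max_{0\le j\le\ell}\ \Lambda^{j-\ell}\min_{U\subseteq T,\ |U|\le j}L^{|U|}P_{T\setminus U}(o).
\]
When $\ell=\infty$, let $f_T(o)=\min_{U\subseteq T}L^{|U|}P_{T\setminus U}(o)$. For $|T|>2r$, put $f_T=0$. In all cases $0\le f_T\le P_T$.

\begin{algorithm}[h]
\caption{Private classical simulation}\label{alg:sim}
\begin{algorithmic}[1]
\STATE Put each position of $[N']$ into $T$ independently with probability $\kappa=r/N'=1/(2L\Lambda)$.
\STATE If $|T|\le2r$, read the records in $T$.
\STATE Output $o$ with probability $(1-\kappa)f_T(o)$. With the remaining probability, output a failure symbol.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Alg.~\ref{alg:sim} makes at most $2r$ queries, and $\kappa\le1/2400$.

\textit{Accuracy.} By Chebyshev's inequality, $|T|\in[r/2,2r]$ except with probability $4/r$. In that case $f_T(o)=P_T(o)$ for every output that satisfies Lemma \ref{lem:stable}(b). Together with part (a), this bounds the total variation distance by $4/r+\kappa+0.002\le0.01$.

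\textit{Privacy.} Fix a position $i$ and a set $T$ that does not contain it. For $j\ge1$, restrict the minimum in the definition of $f_{T\cup\{i\}}$ to sets $U$ that contain $i$. Treating $j=0$ separately, we get
\[
f_{T\cup\{i\}}\le L\Lambda f_T+\Lambda^{-\ell}P_{T\cup\{i\}}.
\]
The vector $\bar f=\E[f_T\mid i\notin T]$ does not depend on $D_i$, and
\[
(1-\kappa)\bar f\le\E f_T\le(3/2-\kappa)\bar f+\Delta,\qquad\|\Delta\|_1\le\Lambda^{-\ell}.
\]
So changing $D_i$ at most doubles the probability of any set of ordinary outputs, up to the additive term $\Lambda^{-\ell}$. The failure symbol has probability at least $\kappa$, and this probability changes by at most $\kappa$.
\end{proof}

\section{A cubic separation}

\begin{theorem}[Separation]\label{thm:sep}
For all integers $s\ge8$ and $C\ge1$ there is an integer $k$ such that, for infinitely many $M$, there is a statistical task with the following properties.
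\begin{enumerate}
\item A non-private classical algorithm solves it with one query.
\item A $(1,0)$-DP quantum algorithm solves it with success probability $1-o(1)$, using $O(M^{1/3}\log M)$ queries to $N=M^{s+3}$ records.
\item Every $(1,M^{-k})$-DP classical algorithm with at most $N^C$ records and success probability $1/2$ makes more than $M^{1-4/s}$ queries.
\end{enumerate}
\end{theorem}

We first define the task, then give the quantum algorithm, and last prove the lower bound. Fix the constants
\[
C_1=C(s+3)+1,\qquad g=2s^2C_1+1,\qquad m=sg,\qquad k=sm .
\]
Let $M$ be a large multiple of $s(g+1)$. Asymptotic notation in this section refers to $M\to\infty$ with $s$ and $C$ fixed. Put
\[
a=M^{m-k/2},\qquad\theta=M^{1-k/2},\qquad B=M^{k-m},\qquad H=M^{k-3}.
\]
The outputs are \emph{labels} in $\mathcal O=\mathbb Z_H$.

\subsection{The task}

There are $M$ parties. They are divided publicly into equal \emph{blocks} $0,1,\dots,g$, and each block is divided into \emph{groups} of $s$ parties.

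For a tensor $F:[M]^k\to\{\pm1\}$, write $F(w)=\sum F(j_1,\dots,j_k)w_{j_1}\cdots w_{j_k}$. Call $F$ \emph{$\alpha$-regular} if
\[
\big|F(w)-\alpha|w|^k\big|\le\theta/2\qquad\text{for all }w\ge0\text{ with }\|w\|_2^2\le2/M .
\]

\begin{lemma}\label{lem:tensor}
A tensor with independent $\pm1$ entries of mean $\alpha$ is $\alpha$-regular with probability at least $1-e^{-M}$.
\end{lemma}

\begin{proof}
Regard $F-\alpha$ as a $k$-linear form. By Hoeffding's inequality, its absolute value at $k$ fixed unit vectors exceeds $M^{2/3}$ with probability at most $2e^{-M^{4/3}/2}$. Take a union bound over the at most $(5k)^{kM}$ tuples from a $1/(2k)$-net of the unit sphere. With the stated probability, the form is then bounded by $2M^{2/3}$ at all unit vectors. Finally, $2M^{2/3}(2/M)^{k/2}\le\theta/2$.
\end{proof}

A \emph{dossier} consists of a tensor $F$, a \emph{note} for each group, and possibly a \emph{list} $\lambda\in\mathcal O^B$. All groups in block $0$ have the same note, which lies in $(\mathcal O\cup\{*\})^B$. The notes in the other blocks lie in $\mathcal O$. We allow two kinds of dossier.
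\begin{itemize}
\item A \emph{genuine} dossier has a list and an $a$-regular tensor. The note of block $0$ is $\lambda$ with one entry, at a position $b^*$, replaced by $*$. For $1\le j\le g$, all groups in block $j$ have the same note $\sigma_j$. These notes add up to the missing label:
\[
\sigma_1+\dots+\sigma_g=o^*:=\lambda_{b^*}.
\]
\item A \emph{decoy} has no list and a $0$-regular tensor. Its notes in blocks $1,\dots,g$ are arbitrary.
\end{itemize}
A \emph{world} consists of $M$ dossiers, one for each party $i$, each genuine or a decoy.

A world is distributed among the parties as follows. Party $i$ receives the list of dossier $i$, if there is one. Each note is written as a bit string and split into $s$ random XOR shares, one for each member of its group. Each tensor entry $F(j_1,\dots,j_k)$ is split into $k$ random signs whose product is the entry, and the $l$-th sign goes to party $j_l$. Let $z_j$ be everything that party $j$ receives. Let $\mathcal Z$ be the set of all vectors $z=(z_1,\dots,z_M)$ that can arise from some world.

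For $I\subseteq[M]$, the distribution of $z_I$ depends only on the data \emph{visible} to $I$. These are the lists of the parties in $I$, the notes of the groups contained in $I$, and the tensor entries indexed by $I^k$.

Since privacy must hold on all datasets, we attach to each $z_j$ a piece of a proof that $z\in\mathcal Z$. The next lemma is proved in the Appendix.

\begin{lemma}[Encoding]\label{lem:code}
Let $M$ be large, let $\Sigma$ be finite, and let $\mathcal Z\subseteq\Sigma^M$ be nonempty. There is a finite set $\mathcal X$ of records, each with an \emph{index} in $[M]$ and a \emph{payload} in $\Sigma$. There are also a symmetric \emph{compatibility} relation on $\mathcal X$ and a randomized encoding $z\mapsto(x_1,\dots,x_M)$ of $\mathcal Z$, with the following properties.
\begin{enumerate}
\item[(i)] The record $x_j$ has index $j$ and payload $z_j$. It is compatible with $x_{j'}$ for every $j'\in[M]$.
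\item[(ii)] If $|I|\le M/10$, then the distribution of $x_I$ depends only on $z_I$.
\item[(iii)] Let $\mu$ be a distribution on $\mathcal X$ whose index is within total variation distance $10^{-3}$ of uniform. Suppose that two independent samples from $\mu$ are incompatible with probability at most $10^{-3}$. Then there is $z\in\mathcal Z$ such that, for every $j$, any record of index $j$ that is compatible with a $\mu$-mass of at least $0.9$ has payload $z_j$.
\end{enumerate}
\end{lemma}

\begin{definition}[The task]
Take a world in which all dossiers are genuine, distribute it, and encode it. Let $\mu$ be uniform on the resulting $M$ records. An output is correct if it occurs in one of the $M$ lists.
\end{definition}

Every such record contains a list. This proves the first claim of Theorem \ref{thm:sep}.

\subsection{The quantum private algorithm}

Let $K=\lceil25k\ln M\rceil$, so that $0.91^K\le M^{-2k}$. A \emph{screened draw} reads records $x,y_1,\dots,y_K$ at independent uniform positions. It returns $x$ if $x$ is compatible with every $y_l$, and it fails otherwise. Let $\gamma_D$ be the probability that it returns a record. Let $\nu_D$ be the distribution of the index of a uniform record of $D$.

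Put $c=\min\{10^{-6},1/(48s(g+1))\}$. Call $D$ \emph{admissible} if
\[
\gamma_D\ge1-c\qquad\text{and}\qquad\|\nu_D\|_2^2\le(1+c)/M .
\]

\begin{lemma}[Admissibility test]\label{lem:test}
There is a quantum test with $O(M^{1/3}\log M)$ queries whose acceptance probability $\tau_D$ has three properties. If $D$ is not admissible, then $\tau_D\le M^{-2k}$. If $\gamma_D=1$ and $\|\nu_D\|_2^2\le M^{-1}+M^{-2}$, then $\tau_D=1-o(1)$. For neighbors $D,D'$, we have $\tau_{D'}=(1+o(1/M))\tau_D$.
\end{lemma}

\begin{proof}
Choose $n=\lceil c'\sqrt M\rceil$ independent uniform positions. Let $X$ count the pairs among them whose records have equal indices, and put $y=\E X=\binom n2\|\nu_D\|_2^2$. Since $\|\nu_D\|_3\le\|\nu_D\|_2$, we have $\E X^2\le y+3y^{3/2}+y^2$. Hence
\[
\frac y{1+3\sqrt y+y}\le\Pr[X>0]\le y .
\]
The left side increases with $y$. So for a small constant $c'$, the values of $\Pr[X>0]$ in the cases $\|\nu_D\|_2^2\le M^{-1}+M^{-2}$ and $\|\nu_D\|_2^2>(1+c)/M$ are separated by a constant gap.

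Element distinctness decides whether $X>0$ with $O(M^{1/3})$ queries. Using $O(\log M)$ such trials and $O(\log M)$ screened draws, we distinguish the first two cases of the lemma with error at most $1/M$. Modify this test so that it accepts outright with probability $1/M$. It depends only on $O(\sqrt M\log M)$ uniform positions. Changing one record therefore changes its acceptance probability by $O(\sqrt M\log M/N)$, which is a relative change of $o(1/M)$. Repeat it $2k+1$ times, and accept if all runs accept.
\end{proof}

\textit{\underline{The interference coin}.} Fix a dossier number $i$. Define a function $\varphi_i$ of $k(K+1)$ positions, which are read as $k$ screened draws. Its value is $0$ if a draw fails. Otherwise the draws return records with some indices $j_1,\dots,j_k$, and $\varphi_i$ is the product of their shares of the entry $F_i(j_1,\dots,j_k)$. Here and below, malformed payloads are parsed by any fixed rule. Let $A_i(D)$ be the mean of $\varphi_i$.

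Prepare the uniform superposition over all tuples of positions and query the records. Write $|\varphi_i|$ into a flag qubit, apply the sign of $\varphi_i$ when it is nonzero, and undo the queries. Declare \emph{heads} if the flag is $1$ and the positions are found in the uniform superposition. This takes $O(\log M)$ queries, and heads has probability $A_i(D)^2$.

\begin{algorithm}[h]
\caption{Quantum private algorithm}\label{alg:q}
\begin{algorithmic}[1]
\STATE Run the admissibility test. If it rejects, go to Line 6.
\STATE Choose $i\in[M]$ uniformly. Run branch A with probability $1-3/M$, branch B with probability $1/M$, branch C with probability $1/M$, and no branch otherwise.
\STATE \textbf{A.} Make a screened draw. If it returns a record with a list, output a uniform entry of that list.
\STATE \textbf{B.} Make $s$ screened draws. If they return the members of a group of block $0$ in increasing order, recover that group's note in dossier $i$. Pick a uniform entry and output it unless it is $*$.
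\STATE \textbf{C.} For each $j\in[g]$, make $s$ screened draws. If each batch returns the members of a group of block $j$ in increasing order, recover these $g$ notes in dossier $i$. Toss the coin for $i$, and on heads output the sum of the notes.
\STATE If nothing has been output, output a uniform label.
\end{algorithmic}
\end{algorithm}

Branch A of Alg.~\ref{alg:q} solves the task. Branches B and C serve only privacy. They release the labels of a list now and then, whether or not the record holding that list is present.

\begin{proof}[Proof of the second claim of Theorem \ref{thm:sep}]
\textit{Utility and query cost.} The test dominates the cost. On an instance of the task, $\gamma_D=1$. Also, $\|\nu_D\|_2^2-1/M$ is nonnegative and has mean at most $1/N$. So with probability $1-o(1)$, the test accepts and branch A gives a correct output.

\textit{Privacy.} On an arbitrary dataset $D$, the probability of the label $o$ is
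\[
u_D+\tau_D\Phi_D(o).
\]
Here $u_D$ is the contribution of Line 6, and $\Phi_D(o)$ is the probability that Lines 2--5 output $o$. Line 6 acts with probability at least $1/M$, so $u_D\ge1/(MH)=M^{2-k}$.

Let $D,D'$ be neighbors. The draws and the functions $\varphi_i$ involve $O(\log M)$ uniform positions, so $\sum_o\Phi_D(o)$ changes by $O(\log M/N)$. With Lemma \ref{lem:test}, this gives $u_{D'}=(1+o(1))u_D$. It remains to show, uniformly in $D$, $D'$ and $o$, that
\begin{equation}\label{eq:goal}
\tau_{D'}\Phi_{D'}(o)\le(1+o(1))\tau_D\Phi_D(o)+o(M^{2-k}).
\end{equation}
If $D'$ is not admissible, this follows from $\tau_{D'}\le M^{-2k}$.

Suppose that $D'$ is admissible. Then $\nu_{D'}$ is within total variation distance $\sqrt c/2$ of uniform, and two records of $D'$ are incompatible with probability at most $c$. Lemma \ref{lem:code}(iii) gives a vector $z\in\mathcal Z$, and with it a world. Call a record of index $j$ \emph{correct} if its payload is $z_j$. An incorrect record is compatible with less than a $0.91$ fraction of either dataset. So on both datasets, a screened draw returns an incorrect record with probability at most $M^{-2k}$.

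Let $w_j$ and $w'_j$ be the probabilities that a screened draw from $D$ and from $D'$ returns a correct record of index $j$. Then
\begin{equation}\label{eq:ww}
\|w-w'\|_1\le2(K+1)/N=O(M^{-s-3}\log M).
\end{equation}
Both vectors have total weight at least $1-2c$ and squared Euclidean norm at most $(1+2c)/M$. Thus $\|w-\one/M\|_2^2\le6c/M$, and at most $24cM$ coordinates of $w$ are below $1/(2M)$. By the choice of $c$, at least half of the groups in each block avoid these coordinates. Therefore
\[
\beta_j(w):=\sum_{\text{groups }G\text{ in block }j}\ \prod_{l\in G}w_l=\Omega(M^{1-s}).
\]
Since $|\beta_j(w)-\beta_j(w')|\le\|w-w'\|_1$, we also have $\beta_j(w')=(1+o(1))\beta_j(w)$.

Next, $|A_i(D)-F_i(w)|\le kM^{-2k}$. By regularity, $|A_i(D)|\le\theta$ for a decoy, and $A_i(D)=(1+o(1))a|w|^k=\Theta(a)$ for a genuine dossier. The same holds for $D'$ and $w'$.

Let $\lambda_i(o)$ be the fraction of the entries of list $i$ that equal $o$, with $\lambda_i(o)=0$ for a decoy. Let $\lambda_i^0(o)$ be the corresponding fraction for the note of block $0$. Then
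\begin{equation}\label{eq:phi}
\Phi_D(o)=\Big(1-\frac3M\Big)\sum_iw_i\lambda_i(o)+\frac{\beta_0(w)}{M^2}\sum_i\lambda_i^0(o)+\frac{\beta_1(w)\cdots\beta_g(w)}{M^2}\sum_{\substack{i\text{ genuine}\\ o_i^*=o}}A_i(D)^2+\varrho .
\end{equation}
The remainder $\varrho$ accounts for decoys in branch C and for draws of incorrect records. So $0\le\varrho\le\theta^2/M+mM^{-2k}=o(M^{2-k})$. The same formula holds for $D'$ and $w'$.

The second and third terms of Eqn.~(\ref{eq:phi}) change by factors $1+o(1)$ between $D$ and $D'$. For a genuine dossier, $\lambda_i(o)-\lambda_i^0(o)$ equals $1/B$ if $o=o_i^*$ and $0$ otherwise. Since $M^{-m}a^2=1/B$, these two terms add up to at least
\[
\Omega(M^{-s-1})\sum_i\lambda_i(o).
\]
By Eqn.~(\ref{eq:ww}), the first term changes by $O(M^{-s-3}\log M)\sum_i\lambda_i(o)$, which is of smaller order. This proves Eqn.~(\ref{eq:goal}). The algorithm is therefore $(o(1),0)$-DP.
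\end{proof}

\subsection{The classical lower bound}

Consider a $(1,\delta)$-DP classical algorithm with $\delta=M^{-k}$ on $N'\le N^C$ records. We may assume that it reads exactly $r$ distinct positions. On an exchangeable random dataset, the answers it receives are distributed as the first $r$ records, however it chooses the positions. So on $D\sim\mu^{N'}$ it applies a fixed randomized map to $r$ independent samples from $\mu$. In this subsection, $P_\mu$ is its output distribution.

\begin{lemma}[Removing records]\label{lem:remove}
Let $\mathcal Y$ be a set of records with $\mu(\mathcal Y)<1$, and let $\mu_0$ be $\mu$ conditioned on avoiding $\mathcal Y$. For every label $o$ and every integer $J\ge0$,
\[
\Pr_\mu[\text{the output is }o\text{ and at most }J\text{ samples lie in }\mathcal Y]\le M^{C_1(J+1)}\big(P_{\mu_0}(o)+\delta\big).
\]
\end{lemma}

\begin{proof}
We may assume $\mu(\mathcal Y)>0$. Let $\mu_1$ be $\mu$ conditioned on $\mathcal Y$. For $j\le r$, let $\kappa_j$ be the probability of the output $o$ when a uniform set of $j$ of the samples comes from $\mu_1$ and the others come from $\mu_0$. The left side is at most $\sum_{j\le\min(J,r)}\binom rj\kappa_j$.

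Form a dataset in which $j$ uniformly chosen positions come from $\mu_1$ and the others from $\mu_0$. The algorithm reads all $j$ of them with probability $\binom rj/\binom{N'}j$. By Eqn.~(\ref{eq:group}),
\[
\binom rj\kappa_j\le\binom{N'}je^j\big(P_{\mu_0}(o)+\delta\big).
\]
Sum over $j$ and use $eN'\le M^{C_1}$.
\end{proof}

\begin{proof}[Proof of the third claim of Theorem \ref{thm:sep}]
Suppose that $r\le M^{1-4/s}$ and that the success probability is at least $1/2$. Let $I$ be the set of sampled indices. Call a group \emph{complete} if it is contained in $I$. By Lemma \ref{lem:code}(ii), once the sequence of sampled indices is fixed, the distribution of the output depends only on the data visible to $I$.

We need two estimates. They hold when the indices are uniform on $[M]$, or on $[M]$ with one element removed. First, the probability that some group is complete, or that some index is sampled at least $s$ times, is at most $2M(2r/M)^s=o(1)$.

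Second, let $Y$ be the number of samples whose index lies in a complete group. If $Y=n$, then there are at most $n/s$ complete groups, and together they have at most $n$ members. Hence
\[
\Pr[Y=n]\le M^{n/s}\binom rn(2n/M)^n\le(2eM^{-3/s})^n\le M^{-2n/s},
\]
and so
\begin{equation}\label{eq:Y}
\Pr[Y>sk]\le M^{-2k}.
\end{equation}

\textit{Step 1: the algorithm sometimes outputs a missing label.} Choose $M$ independent genuine dossiers. In each, the list and the position $b^*$ are uniform, and the $\sigma_j$ are uniform subject to their sum. The tensor has independent entries of mean $a$, conditioned on being $a$-regular. Distribute and encode this world at random.

If no group is complete, then no note is visible. Given the lists and the sampled indices, the output is then independent of all the positions $b^*$. An output that occurs in list $i$ therefore equals $o_i^*$ with conditional probability at least $1/B$. By the first estimate, there is a fixed $i$ with
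\[
\Pr[\text{the output is }o_i^*\text{ and index }i\text{ is sampled at most }s\text{ times}]\ge\frac1{3MB}.
\]

\textit{Step 2: it does so without record $i$.} Let $p_1$ be the probability of the output $o_i^*$ when the samples are uniform on the other $M-1$ records. Apply Lemma \ref{lem:remove} to each encoded world and average. This gives
\begin{equation}\label{eq:p1}
\frac1{3MB}\le M^{C_1(s+1)}(p_1+\delta).
\end{equation}

\textit{Step 3: it does so for a decoy.} Turn dossier $i$ into a decoy. Delete its list and keep its notes. Replace its tensor by one with independent entries of mean $0$, conditioned on being $0$-regular. Keep the name $o_i^*$ for the same label as before. Let $p_2$ be the probability of the output $o_i^*$, again with index $i$ excluded from the sampling.

Condition on the sampled indices and on the whole world except $F_i$. In both experiments, the probability of the output $o_i^*$ is then the same function, with values in $[0,1]$, of the $v\le r^k$ visible entries of $F_i$. Note that $va^2\le M^{-2m}$.

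Ignore the conditioning on regularity for a moment, and let $S$ be the sum of the visible entries. The likelihood ratio of mean $a$ against mean $0$ is at most $e^{aS}$. Under mean $a$, Hoeffding's inequality gives $\Pr[aS>1]\le\exp(-1/(8va^2))\le e^{-M}$. By Lemma \ref{lem:tensor}, each conditioning changes probabilities by at most $e^{-M}$. Hence
\begin{equation}\label{eq:p2}
p_1\le e\,p_2+5e^{-M}.
\end{equation}

\textit{Step 4: privacy forbids this.} If $Y\le sk$, then in some block $j\in[g]$ the complete groups receive at most $sk/g=s^3$ samples. For a set $\mathcal G$ of groups of block $j$, let $E_{j,\mathcal G}$ be the event that the complete groups of block $j$ are exactly those in $\mathcal G$, and that they receive at most $s^3$ samples. This forces $|\mathcal G|\le s^2$, so there are at most $gM^{s^2}$ such events.

Fix one of them. In dossier $i$, replace by $0$ the notes of all groups of block $j$ outside $\mathcal G$. The dossier is still a decoy, so the new world can be distributed and encoded. On $E_{j,\mathcal G}$ the visible data are unchanged. So the probability that $E_{j,\mathcal G}$ occurs and the output is $o_i^*$ is also unchanged.

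Apply Lemma \ref{lem:remove} in the new world, with $J=s^3$ and with $\mathcal Y$ the records of the members of the groups in $\mathcal G$. Once these records are excluded, no group that holds $\sigma_j$ can be complete. The label $o_i^*$ is uniform. It is jointly independent of the note of block $0$, the notes $\sigma_{j'}$ with $j'\ne j$, the tensor $F_i$, and the other dossiers. The algorithm therefore outputs it with probability $1/H$. Summing over the events and using Eqn.~(\ref{eq:Y}), we get
\begin{equation}\label{eq:p3}
p_2\le M^{-2k}+gM^{s^2}M^{C_1(s^3+1)}(1/H+\delta).
\end{equation}

Since $\delta\le1/H$, Eqns.~(\ref{eq:p1})--(\ref{eq:p3}) give
\[
M^{m-3}=H/B=O\big(M^{s^2+1+C_1(s^3+s+2)}\big)=O\big(M^{2s^3C_1}\big).
\]
But $m-3=2s^3C_1+s-3$. This is a contradiction for large $M$.
\end{proof}

\begin{remark}
\normalfont
The two quantum subroutines have different roles. A classical algorithm can run the admissibility test with $O(\sqrt M\log M)$ queries. What it cannot imitate is the coin. Privacy for genuine dossiers requires a missing label to be released with probability near $1/B$, up to the losses in Lemma \ref{lem:remove}. Privacy for decoys allows only a probability near $1/H$. The ratio $H/B$ grows with $g$ in the exponent, while the losses do not. This is why polynomially many extra records do not help.
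\end{remark}

\section{Applications}

The estimators in \cite{Du} query single entries of a design matrix $\mathbf X$ and a response vector $\mathbf y$. Such a query can be simulated by two queries to the record $(\mathbf X_i,\mathbf y_i)$. Theorem \ref{thm:sim} therefore applies to them and to every other estimator in that model, with numbers stored to finite precision.

\begin{corollary}
Suppose that a $(1,0)$-DP quantum regression estimator makes $q$ entry queries to $N$ examples. Suppose also that, on some family of distributions, it attains excess population risk at most $\alpha$ with probability at least $p$. Then a $(1,0)$-DP classical estimator attains the same risk on that family with probability at least $p-0.01$. It is given $1200N$ examples and reads $O(q^3\log N)$ of them.
\end{corollary}

Equivalently, a lower bound of $r$ on the number of records that a private classical learner must read out of $1200N$ gives a quantum lower bound of $\Omega((r/\log N)^{1/3})$. Theorem \ref{thm:sep} shows that the cube root cannot be replaced by any larger power in general.

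\section{Conclusion}

For statistical tasks with polynomially many records, the largest exponent of a quantum query speedup is two without privacy and three with privacy. The extra power comes from the control that interference gives over events of very small probability.

Our results concern the number of records read. The separating task is artificial, its records are exponentially long in $M$, and we make no claim about running time. The lower bound needs $\delta$ to be a sufficiently small inverse polynomial, which includes every negligible $\delta$. It remains open whether a super-quadratic separation exists with short records, for a natural learning problem, or with $\delta$ only slightly below $1/N$.

\appendix[Proof of Lemma \ref{lem:code}]

We use the following theorem.

\begin{prop}[Bivariate testing, \cite{PS}]\label{prop:PS}
Let $S$ be a set of $M$ elements of a field. Let $T_1,T_2$ be functions on $S^2$ such that every row of $T_1$ and every column of $T_2$ is a polynomial of degree at most $d$. Suppose that they differ on less than a fraction $\gamma^2$ of $S^2$, and that $M>2\gamma M+2d$. Then some polynomial of degree at most $d$ in each variable agrees with both on all but a fraction $2\gamma^2$ of $S^2$.
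\end{prop}

\textit{Construction.} Let $\mathbb F$ be a prime field with more than $\max\{M,|\Sigma|\}$ elements. Regard $[M]$ and $\Sigma$ as subsets of $\mathbb F$. Put $t=\lfloor M/10\rfloor$ and $d=2t$. For $v\in\mathbb F^{\mathcal Z}$, define
\[
\pi_j(v)=\sum_{z\in\mathcal Z}v_zz_j,\qquad\Gamma(v)=\Big(vv^{\top}-\mathrm{diag}(v),\ \sum_zv_z-1\Big).
\]
Then $\Gamma(v)=0$ exactly when $v$ is a standard basis vector $e_z$, and $\pi_j(e_z)=z_j$. Let $\mathbb V$ be the product of $\mathbb F^{\mathcal Z}$ and the space in which $\Gamma$ takes its values.

A record is a triple $x=(j,R_x,U_x)$. Here $j\in[M]$ is the index, and $R_x$ and $U_x$ are univariate polynomials of degree at most $d$, with values in $\mathbb V$ and $\mathbb F$ respectively. Write $R_x(0)=(f_x,h_x)$. We require that $\Gamma(f_x)=jh_x$ and $U_x(0)\in\Sigma$. The payload is $U_x(0)$. Records $x,x'$ with indices $j,j'$ are compatible if
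\[
R_x(j')=R_{x'}(j),\qquad U_x(j')=\pi_j(f_{x'}),\qquad U_{x'}(j)=\pi_{j'}(f_x).
\]

To encode $z$, choose a uniform $\mathbb F^{\mathcal Z}$-valued polynomial $f$ of degree at most $t$ with $f(0)=e_z$. Then $h(X)=\Gamma(f(X))/X$ is a polynomial of degree less than $d$. Choose a uniform symmetric $\mathbb V$-valued polynomial $W(X,Y)$, of degree at most $d$ in each variable, with $W(X,0)=(f(X),h(X))$. Set
\[
x_j=\big(j,\ W(j,\cdot),\ \pi_j\circ f\big).
\]
Property (i) follows directly.

\textit{Proof of (ii).} Suppose that $z_I=z'_I$, and put $\Omega(X)=\prod_{j\in I}(1-X/j)$. The map $f\mapsto f'=f+(e_{z'}-e_z)\Omega$ is a bijection between the choices of $f$ for $z$ and for $z'$. For $j\in I$ it preserves $f(j)$, hence $h(j)$, and it preserves $\pi_j\circ f$.

The difference $\Delta=(f',h')-(f,h)$ vanishes on $I$. Add to $W$ the symmetric polynomial
\[
\Delta(X)\Omega(Y)+\Delta(Y)\Omega(X)-\Delta(0)\Omega(X)\Omega(Y).
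\]
This polynomial equals $\Delta(X)$ at $Y=0$ and vanishes when $X\in I$. We have thus found a measure-preserving bijection between the encodings of $z$ and of $z'$ that fixes $x_I$.

\textit{Proof of (iii).} Let $\xi=10^{-3}$. Change $\mu$ by at most $\xi$ in total variation to a distribution $\tilde\mu$ whose index is exactly uniform. Two samples from $\tilde\mu$ are incompatible with probability at most $3\xi$.

For each $j$, independently draw $x_j$ from $\tilde\mu$ conditioned on index $j$. By averaging, we can fix these records so that two quantities are both at most $6\xi$. The first is the fraction of pairs $(j,j')\in[M]^2$ with $j\ne j'$ and $x_j,x_{j'}$ incompatible. The second is the probability that $x_j$ and $y$ are incompatible, for uniform $j$ and $y\sim\tilde\mu$.

Identify $\mathbb V$, as a vector space over $\mathbb F$, with an extension field of $\mathbb F$. Apply Proposition \ref{prop:PS} to the tables $R_{x_j}(j')$ and $R_{x_{j'}}(j)$, with $\gamma^2=7\xi$. We obtain a polynomial $\Psi$ with $R_{x_j}(j')=\Psi(j,j')$ for all but a fraction $14\xi$ of the pairs. Distinct polynomials of degree at most $d$ differ on at least $0.8M$ points of $[M]$. So $R_{x_j}=\Psi(j,\cdot)$ for all but $18\xi M$ indices $j$. Write $\Psi(0,Y)=(f(Y),h(Y))$.

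Call a record $y$ \emph{sound} if it is compatible with at least $0.9M$ of the $x_j$. By Markov's inequality, the sound records have $\tilde\mu$-mass at least $1-60\xi$. If $y$ is sound and has index $j'$, then $R_y(j)=\Psi(j,j')$ for more than $d$ values of $j$. Hence $(f_y,h_y)=(f(j'),h(j'))$.

Since the index is uniform under $\tilde\mu$, sound records occur at more than $2d$ indices. The identity $\Gamma(f(Y))=Yh(Y)$ holds at these indices and has degree at most $2d$, so it holds identically. Thus $f(0)=e_z$ for some $z\in\mathcal Z$.

Finally, let $x$ have index $j$ and be compatible with a $\mu$-mass of at least $0.9$. It is compatible with sound records of $\tilde\mu$-mass at least $0.9-61\xi$. So $U_x(j')=\pi_j(f(j'))$ for more than $d$ indices $j'$. Therefore $U_x=\pi_j\circ f$, and the payload of $x$ is $\pi_j(e_z)=z_j$. \hfill$\square$

\end{document}
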